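# On the Regret of the Randomized Linear Program under Large Fare Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the regret of a network revenue management policy grows with the ratio $\kappa$ between the high and the low fares. Requests are Poisson, with Lipschitz intensities that are positive at departure. Every flight leg carries a single-leg high-fare product and has more seats than its expected high-fare demand. Capacities and demands are scaled by a factor $\alpha$ that exceeds a constant multiple of $\log\kappa$. We show that the re-solved randomized linear program, with at least $\kappa+\sqrt{\alpha\log\alpha}$ samples, has regret $O(\log\kappa)$ uniformly in $\alpha$. If the total expected demand exceeds the capacity on some leg, then no policy has regret of smaller order, while the re-solved deterministic linear program and its finite difference variant have regret $\Omega(\kappa)$. A single-leg example shows that a number of samples proportional to $\kappa$ is necessary.

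Keywords: OR in Airlines, Revenue Management, Bid Prices, Regret.

The randomized linear program of Talluri and van Ryzin (1999) prices a seat by sampling the future demand, solving a linear program for each sample and averaging the dual solutions. Topaloglu (2007) proves that these bid prices, computed once, are asymptotically optimal. His proof shows that they eventually coincide, with high probability, with those of the deterministic linear program. It therefore cannot tell the two methods apart. His experiments do tell them apart, and the advantage of sampling widens with the fare ratio $\kappa$.

The tables in that paper contain a more precise pattern. Define regret as the shortfall from the perfect hindsight bound. On the most congested test problems, each doubling of $\kappa$ adds about the same amount to the regret of the randomized linear program. For the deterministic linear program, the amount added doubles. This suggests a question that, to our knowledge, has not been asked. How fast must regret grow with the fare ratio, and which heuristics attain that rate?

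The literature on regret holds the fares fixed and studies the size of the problem. Jasin and Kumar (2012) obtain bounded regret by re-solving a nondegenerate deterministic linear program. Arlotto and Gurvich (2019) remove nondegeneracy for one resource, and Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove it for networks. Li and Zhang (2026) obtain bounded regret with a first-order learning method. Where the dependence on the fares is explicit, as in Vera and Banerjee (2021), the bound is proportional to the largest fare. The closest work on sampling is by Besbes, Kanoria and Kumar (2022), who average the optimal values of sampled problems and normalize the rewards to be at most one. They remark that the randomized linear program has been studied without regret guarantees.

The reason to expect a logarithm goes back to Littlewood (1972). A low fare should be refused once the chance of needing the seat for a high fare exceeds about $1/\kappa$. With $s$ time units to go, this calls for a margin of order $\sqrt{s\log\kappa}$ seats. Later low-fare requests can fill the margin until $s$ falls to order $\log\kappa$. Logarithmic safety stocks are also familiar in queueing control; see Bell and Williams (2001). The difficulty is to show that averaged dual variables maintain such a margin on a network, where the price of a shortage on one leg may be assigned to another.

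We make three contributions, under the assumptions of Section 1. 1) We show that the re-solved randomized linear program with $K$ samples has regret of order at most $\log\kappa+(\kappa\log K+\sqrt{\alpha\log K})/K$. With enough samples, this replaces the linear dependence on the largest fare in earlier bounds by a logarithmic one. We need neither nondegeneracy nor a rule for choosing among dual solutions. 2) On every congested network, we show that all policies have regret $\Omega(\log\kappa)$ and that several policies based on expected demands have regret $\Omega(\kappa)$. These include two that are known to have bounded regret for fixed fares. 3) We show on a single leg that the term $\kappa\log K/K$ is necessary.

Section 1 formulates the problem and Section 2 describes the heuristics. Section 3 proves the upper bound and Section 4 proves the lower bounds. Section 5 returns to the published experiments.

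## 1 Problem Formulation

There are $m$ flight legs and a finite set of products $\mathcal J=\mathcal J_H\cup\mathcal J_L$. Product $j$ uses the legs marked by the nonzero vector $a_j=(a_{ij})\in\{0,1\}^m$. Its fare is $f_j=\kappa g_j$ if it is a high-fare product in $\mathcal J_H$, and $f_j=g_j$ if it is a low-fare product in $\mathcal J_L$. The numbers $g_j\in(0,1]$ are fixed, and $g$ is the smallest of them.

For a positive integer $\alpha$, the selling horizon is $[0,\alpha\tau]$ and leg $i$ has $\alpha c_i$ seats, where $c_i$ is a positive integer. Requests for the products arrive as independent Poisson processes with intensities $\lambda_j(t/\alpha)$. Each request is accepted or rejected on arrival. We assume the following throughout.

(A1) Each $\lambda_j$ is Lipschitz on $[0,\tau]$ and $\lambda_j(\tau)>0$.

(A2) For each leg $i$, some high-fare product $j(i)$ uses only leg $i$.

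(A3) For each leg $i$, we have $\sum_{j\in\mathcal J_H}a_{ij}\int_0^\tau\lambda_j(t)\,dt<c_i$.

Assumption (A1) excludes models in which low fares stop arriving before departure. For the lower bounds only, we also assume that the network is congested.

(A4) For some leg $i$, we have $\sum_{j\in\mathcal J}a_{ij}\int_0^\tau\lambda_j(t)\,dt>c_i$.

We index time by the time to go $s$. The words "first", "before" and "drift" still refer to calendar time, along which $s$ decreases. We let $x(s)$ be the vector of remaining capacities and $N_j(s)$ be the number of requests for product $j$ still to come. The current intensity is $\nu_j(s)=\lambda_j(\tau-s/\alpha)$, and $\Lambda_j(s)=\mathbb E\{N_j(s)\}$. The high-fare demand to come on leg $i$ is $Z_i(s)=\sum_{j\in\mathcal J_H}a_{ij}N_j(s)$. It is Poisson with mean $H_i(s)$, and we put $h_i(s)=H_i'(s)$. We often omit the argument $s$.

For a capacity vector $x$ and a demand vector $n$, we define

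$$L(x,n)=\max\Big\{\sum_j f_jy_j:\ \sum_j a_jy_j\le x,\ 0\le y\le n\Big\}=\min_{\mu\ge0}\Big\{x\cdot\mu+\sum_j n_j\,[f_j-a_j\cdot\mu]^+\Big\}.\tag{1}$$

We call any minimizer $\mu$ a dual solution. The regret $R$ of a policy is $\mathbb E\{L(\alpha c,N(\alpha\tau))\}$ minus its expected revenue. We let $X$ be the number of high-fare requests that the policy turns down for any reason.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on $(a,c,g_j,\lambda,\tau)$, but not on $\alpha$, $\kappa$ or the number of samples. All results are for

$$\kappa\ge\kappa_0\qquad\text{and}\qquad\alpha\ge\alpha_0\log\kappa,$$

where $\kappa_0\ge4m/g$ and $\alpha_0$ are sufficiently large constants of the same kind.

By (A1), we have $\gamma s\le\Lambda_j(s)\le Cs$ and $s\,\nu_j(s)\le\Lambda_j(s)+Cs^2/\alpha$. Hence, for a suitable constant $C_1$, the function $\ell(s)=s\,e^{C_1s/\alpha}$ satisfies

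$$\frac{\nu_j(s)}{\Lambda_j(s)}\le\frac{\ell'(s)}{\ell(s)}\qquad\text{and}\qquad s\le\ell(s)\le Cs.\tag{2}$$

We write $p(H,n)=e^{-H}H^n/n!$. Stirling's formula and the inequality $\log t\le t-1$ give

$$p(H,n)\ge\frac{\exp(-(n-H)^2/H)}{e\sqrt{n+1}}.\tag{3}$$

## 2 Bid Price Heuristics

We study the three heuristics tested by Topaloglu (2007). Suppose that a request for product $j$ arrives in state $(s,x)$ with $x\ge a_j$. We let $y$ be an optimal solution to the deterministic linear program $L(x,\Lambda(s))$, chosen as a function of $(s,x)$. Each heuristic compares $f_j$ with a price. It accepts if $f_j$ is larger, rejects if $f_j$ is smaller, and accepts with probability $y_j/\Lambda_j(s)$ in a tie. This is Topaloglu's tie-breaking rule, applied to the current state.

**Randomized bid prices (RBP).** Draw $K\ge2$ fresh independent samples $N^1,\dots,N^K$ of $N(s)$, and take a dual solution $\mu^k$ of each $L(x,N^k)$. The price is $\frac1K\sum_k a_j\cdot\mu^k$. The choice among multiple dual solutions is arbitrary and may depend on the past and on the other samples.

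**Deterministic bid prices (DBP).** The price is $a_j\cdot\mu$, where $\mu$ is a dual solution of $L(x,\Lambda(s))$.

**Finite differences (FD).** The price is $L(x,\Lambda(s))-L(x-a_j,\Lambda(s))$, as in Bertsimas and Popescu (2003).

The first lemma shows when a leg has a high price.

**Lemma 1** *Let $\mu$ be any dual solution of $L(x,n)$, and let $z_i=\sum_{j\in\mathcal J_H}a_{ij}n_j$.*

*(a) If $x_i>0$, then $\mu_i\le\kappa$. If $z_i<x_i$, then $\mu_i\le1$.*

*(b) If $z_i>x_i$ and $z_{i'}\le x_{i'}$ for all $i'\ne i$, then $\mu_i\ge\kappa g/2$.*

**Proof** Fix an optimal primal solution. By complementary slackness, a leg with $\mu_i>0$ is full and carries no product with a fare below $\mu_i$. In particular, a leg with $\mu_i>1$ is filled by high fares. This proves (a). In (b), some high-fare product $j$ on leg $i$ is not fully served, so $a_j\cdot\mu\ge\kappa g$. On each other leg $i'$ of this product, the high fares served are fewer than $z_{i'}\le x_{i'}$, so $\mu_{i'}\le1$. Hence $\mu_i\ge\kappa g-m\ge\kappa g/2$. □

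If $x_i>H_i$ for all $i$, then Lemma 1(a) shows that the deterministic linear program has $\mu\le1$. It therefore serves all high-fare demand, and

$$\sum_{j\in\mathcal J_L}a_{ij}\,y_j\le x_i-H_i.\tag{4}$$

For a given state $(s,x)$, we let $E_i$ be the event that $Z_i>x_i$ and $Z_{i'}\le x_{i'}$ for all $i'\ne i$. Its probability is $\pi_i$. We let $A_j^+$ be the set of $n$ for which some dual solution of $L(x,n)$ has $f_j>a_j\cdot\mu$, and we define $A_j^-$ with the reverse inequality. We write $\mathbb P\{A_j^\pm\}$ for $\mathbb P\{N(s)\in A_j^\pm\}$. Finally, we put $\epsilon=1/\kappa+1/K$, so that $\epsilon\le3/4$.

**Lemma 2** *(a) RBP accepts a low-fare request that uses leg $i$ with probability at most $Ce^{-\pi_i/(8\epsilon)}$.*

*(b) We have $\mathbb P\{A_j^-\}\le Ce^{-\gamma y_j^2/s}$ and $\mathbb P\{A_j^+\}\le Ce^{-\gamma(\Lambda_j-y_j)^2/s}$.*

**Proof** By Lemma 1(b), acceptance requires that at most a fraction $2/(\kappa g)$ of the samples fall in $E_i$. If $\pi_i\ge4/(\kappa g)$, then Chernoff's bound limits this probability to $e^{-K\pi_i/8}\le e^{-\pi_i/(8\epsilon)}$. Otherwise $\pi_i/\epsilon\le4/g$, and (a) is trivial.

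For (b), we use Theorem 5 of Cook, Gerards, Schrijver and Tardos (1986). If two solvable linear programs with an integer constraint matrix differ only in their right sides $b$ and $b'$, then every optimal solution of one is within sup-norm distance $C\|b-b'\|_\infty$ of an optimal solution of the other. The constant depends only on the matrix. Thus $L(x,N)$ has an optimal solution $y'$ with $|y_j'-y_j|\le C\|N-\Lambda\|_\infty$. Complementary slackness gives $y_j'=0$ on $A_j^-$ and $y_j'=N_j$ on $A_j^+$. These events therefore force $\|N-\Lambda\|_\infty$ to be at least $\gamma y_j$ and $\gamma(\Lambda_j-y_j)$, respectively. Both quantities are at most $Cs$, so Bernstein's inequality gives the result. □

## 3 Analysis of the Randomized Linear Program

In this section, we show that the regret of RBP satisfies

$$R\le C\Big[\log\kappa+\frac{\kappa\log K}{K}+\frac{\sqrt{\alpha\log K}}{K}\Big].\tag{5}$$

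The main task is to bound $\mathbb E\{X\}$. Lemma 2(a) protects leg $i$ only through the event $E_i$, on which no other leg is short of seats. The next lemma uses the single-leg products to show that this is enough. We write $Q=\sum_i\mathbb P\{Z_i>x_i\}$.

**Lemma 3** *(a) For each $\omega>0$, there are $\delta,\gamma>0$ with the following property. If $x_{i'}\ge H_{i'}$ for all $i'$ and $1\le x_i\le H_i+\delta s$, then $\pi_i\ge\gamma e^{-\omega s}$.*

*(b) For each $\delta>0$, there are $C,\gamma>0$ with the following property. If $x_i\ge H_i+\delta s$, then*

$$p(H_i,x_i)\le Ce^{-\gamma s}Q\qquad\text{or}\qquad\pi_i\ge\gamma\,p(H_i,x_i+1).$$

**Proof** For (a), take $\delta\le1$. Since $1\le x_i\le Cs$, the value of $s$ is bounded away from zero. Consider the outcome in which $N_j=\lfloor\Lambda_j\rfloor$ for all high-fare $j\ne j(i)$ and $N_{j(i)}$ is chosen to make $Z_i=x_i+1$. This outcome lies in $E_i$, and $0\le N_{j(i)}-\Lambda_{j(i)}\le\delta s+|\mathcal J|$. By (3), its probability is at least $\gamma(1+s)^{-|\mathcal J|/2}e^{-C\delta^2s}$. It suffices to take $C\delta^2<\omega$.

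For (b), put $U=N_{j(i)}$ and $p=p(H_i,x_i)$. We have $x_i\ge(1+2\beta)H_i$ for a constant $\beta>0$. The variable $U$ is independent of $Z_{i'}$ for $i'\ne i$. Given $Z_i=x_i$, it is binomial with mean at least $(1+2\beta)\Lambda_{j(i)}$. Splitting on whether $U>(1+\beta)\Lambda_{j(i)}$ and applying Chernoff's bound to each part gives

$$\mathbb P\{Z_i=x_i,\ Z_{i'}>x_{i'}\}\le e^{-\gamma s}\big[\mathbb P\{Z_{i'}>x_{i'}\}+p\big].$$

Let $F$ be the event that $Z_i=x_i$ and $Z_{i'}\le x_{i'}$ for all $i'$. Then

$$p-\mathbb P\{F\}\le\min\{Q,\ e^{-\gamma s}(Q+mp)\}.$$

If $\mathbb P\{F\}<p/2$, then $p\le2Q$, and hence $p\le(2+4m)e^{-\gamma s}Q$.

Suppose instead that $\mathbb P\{F\}\ge p/2$. Adding one request for $j(i)$ maps $F$ injectively into $E_i$. It multiplies the probability of an outcome by $\Lambda_{j(i)}/(U+1)\ge\Lambda_{j(i)}/(x_i+1)$. Therefore

$$\pi_i\ge\frac{\Lambda_{j(i)}\,p}{2(x_i+1)}=\frac{\Lambda_{j(i)}}{2H_i}\,p(H_i,x_i+1).\qquad\square$$

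We next show that RBP keeps a margin proportional to the time to go, however small $K$ is. The proof adapts the martingale property of the ratio of capacity to time used by Jasin and Kumar (2012).

**Lemma 4** *There are $\delta_0,\gamma_0>0$ such that, under RBP and for every $s_*\in(0,\alpha\tau]$,*

$$\mathbb P\{x_i(s)\le H_i(s)+\delta_0s\ \text{ for some } i \text{ and some } s\ge s_*\}\le Ce^{-\gamma_0s_*}.$$

**Proof** Put $S_i=x_i-H_i$, and consider a state in which all $S_i$ are positive. By (2) and (4), low-fare sales made in ties use leg $i$ at a rate of at most $S_i\ell'/\ell$.

Suppose also that $S_i\le\delta s$, and let $j$ be a low-fare product on leg $i$. For small $\delta$, (4) gives $y_j\le\Lambda_j/2$. Lemma 2(b) then gives $\mathbb P\{A_j^+\}\le Ce^{-2\omega s}$, where $\omega>0$ does not depend on $\delta$. By Lemma 3(a), we may decrease $\delta$ so that $\pi_i\ge\gamma e^{-\omega s}$.

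The quantity $f_j-a_j\cdot\mu^k$ is at most $-1$ for a sample in $E_i$, at most $1$ for a sample in $A_j^+$, and at most $0$ otherwise. The two sets are disjoint, and a sale without a tie requires more samples in $A_j^+$ than in $E_i$. Conditioning on the number of samples in their union and using Markov's inequality, we bound the probability of such a sale by $2\mathbb P\{A_j^+\}/\pi_i\le Ce^{-\omega s}$. The total rate of sales on leg $i$ is therefore at most

$$h_i+S_i\ell'/\ell+Ce^{-\omega s}.\tag{6}$$

By (A3) and (2), we can choose $\delta_0$ so that $S_i/\ell\ge2\delta_0$ initially and $2\delta_0\ell(s)\le\delta s$. Stop when some $S_i/\ell\le\delta_0$ for the first time, or at $s_*$ if this comes first. For $\beta\in(0,1]$, put

$$\theta=\beta s_*,\qquad U_i=\theta\,(2\delta_0-S_i/\ell),\qquad F(u)=e^{[u]^+}-[u]^+.$$

Between sales, $U_i$ falls at rate $\theta(h_i+S_i\ell'/\ell)/\ell$. Each sale on leg $i$ raises it by $\theta/\ell\le1$. The function $F$ is continuously differentiable, with $F'=0$ on $(-\infty,0]$ and $0\le F'\le2F$. Moreover, $F''(v)\le2eF(u)$ for $v\le u+1$.

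Since (6) applies whenever $U_i>0$, Taylor's formula bounds the drift of $F(U_i)$ by $C(e^{-\omega s}+\theta^2/s^2)F(U_i)$. Initially $F(U_i)=1$, so at the stopping time $\mathbb E\{F(U_i)\}\le\exp(C+C\beta^2s_*)$. If leg $i$ causes the stop, then $F(U_i)\ge e^{\beta\delta_0s_*}/2$. The result follows from Markov's inequality with $\beta$ small, together with $\ell(s)\ge s$. □

Since $Z(s)$ is independent of $x(s)$, Lemma 4 and Chernoff's bound give

$$\mathbb P\{Z_i(s)\ge x_i(s)-1\ \text{ for some } i\}\le Ce^{-\gamma s}.\tag{7}$$

**Proposition 5** *Under RBP, we have $\mathbb E\{X\}\le C\epsilon\log(1/\epsilon)$.*

**Proof** Put $q=\sum_i\mathbb P\{Z_i\ge x_i\}$, viewed as a function of the state, and put $q_0=g/(4m)$. Let $\sigma$ be the first time at which $q\ge q_0$, with $\sigma=0$ if there is none. Before $\sigma$ we have $x_i>H_i$ for all $i$, because an integer $x_i\le H_i$ has $\mathbb P\{Z_i\ge x_i\}\ge1/2$.

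Consider a high-fare request before $\sigma$. By Lemma 1(a), it can be rejected only if a fraction of at least $g/(2m)=2q_0$ of the samples have $Z_i\ge x_i$ for some $i$. By Chebyshev's inequality, this has probability at most $q/(Kq_0^2)$. By (7), the expected number of these rejections is at most $C/K$. Counting every later request as rejected gives

$$\mathbb E\{X\}\le C/K+C\,\mathbb E\{\sigma\}.\tag{8}$$

To bound $\mathbb E\{\sigma\}$, we use the following function of the state:

$$\Phi=\sum_i\mathbb E\big\{([Z_i-x_i]^+)^2\big\}.$$

We claim that $q\ge q_0$ implies $\Phi\ge\gamma s$. Indeed, some leg has $\mathbb P\{Z_i\ge x_i\}\ge q_1=q_0/m$. If $x_i=0$, then $\Phi\ge H_i$. Otherwise $H_i\ge q_1x_i\ge q_1$ by Markov's inequality. Each value of $Z_i$ has probability at most $H_i^{-1/2}$, so $\mathbb P\{Z_i\ge x_i+\lfloor q_1\sqrt{H_i}/2\rfloor\}\ge q_1/2$. This proves the claim when $H_i\ge4/q_1^2$. The remaining pairs $(H_i,x_i)$ lie in a compact set on which $p(H_i,x_i+1)$ is positive, and the claim follows. Thus $\mathbb E\{\sigma\}\le C\,\mathbb E\{\Phi(\sigma)\}$.

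If all high-fare requests and no others were accepted, then $\Phi$ would be a martingale. Rejecting high fares only lowers it. Its drift before $\sigma$ is therefore at most $\sum_i\rho_i\Delta_i$, where $\rho_i$ is the rate of low-fare sales on leg $i$ and

$$\Delta_i=\mathbb E\big\{(2(Z_i-x_i)+1)\,\mathbf 1(Z_i\ge x_i)\big\}.$$

Lemma 2(a) gives $\rho_i\le Ce^{-\pi_i/(8\epsilon)}$. We take $\delta\le\delta_0$ from Lemma 3(a) with $\omega=\gamma_0/2$, and distinguish two cases.

If $x_i<H_i+\delta s$, then $\rho_i\le C\epsilon/\pi_i\le C\epsilon\,e^{\gamma_0s/2}$ and $\Delta_i\le C(1+s)$. By Lemma 4, this case has probability at most $Ce^{-\gamma_0s}$. Its expected contribution to the drift, integrated over $s$, is at most $C\epsilon$.

If $x_i\ge H_i+\delta s$, then $x_i\ge(1+\beta)H_i$ for a constant $\beta>0$. The Poisson probabilities decay geometrically beyond $x_i$, so $\Delta_i\le Cp(H_i,x_i)$. Since $Q\le\Phi$, Lemma 3(b) yields $\rho_i\Delta_i\le Ce^{-\gamma s}\Phi+C\Gamma_i(s)$, where

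$$\Gamma_i(s)=\sum_{n\ge(1+\beta)H_i(s)}p(H_i(s),n)\,\exp\big(-\gamma\,p(H_i(s),n+1)/\epsilon\big).$$

We integrate $\Gamma_i$ term by term. The $n$-th term is present only for $s\le Cn$ and is at most $e^{-\gamma n}$. For a large enough constant $C_2$, the terms with $n>C_2\log(1/\epsilon)$ thus contribute at most $C\epsilon$ in total.

For each other term, we have $s\le C\log\kappa\le C\alpha/\alpha_0$. By (A1), it follows that $h_i(s)\ge\gamma$ once $\alpha_0$ is large. The function $v(s)=p(H_i(s),n+1)$ then satisfies

$$v'(s)=h_i(s)\,p(H_i(s),n)\Big[1-\frac{H_i(s)}{n+1}\Big]\ge\gamma\,p(H_i(s),n).$$

Changing variables, the term contributes at most $C\int_0^1e^{-\gamma v/\epsilon}\,dv\le C\epsilon$. Hence $\int\Gamma_i(s)\,ds\le C\epsilon\log(1/\epsilon)$.

By (A3), the initial value of $\Phi$ is at most $Ce^{-\gamma\alpha}\le C/\kappa$. Letting $\varphi(s)=\mathbb E\{\Phi(\max\{s,\sigma\})\}$, we have shown that

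$$\varphi(s)\le C\epsilon\log(1/\epsilon)+C\int_s^{\alpha\tau}e^{-\gamma u}\varphi(u)\,du.$$

Gronwall's inequality gives $\mathbb E\{\Phi(\sigma)\}\le C\epsilon\log(1/\epsilon)$, and (8) completes the proof. □

It remains to account for the other decisions. We use the compensated coupling of Vera and Banerjee (2021), together with their idea of controlling hindsight mistakes through the sensitivity of the linear program.

**Proposition 6** *Under (A1)-(A3), the regret of RBP satisfies (5). In particular, $R\le C\log\kappa$ whenever $K\ge\kappa+\sqrt{\alpha\log\alpha}$.*

**Proof** Consider a request for product $j$ in state $(s,x)$. The later demand $N=N(s)$ is independent of the state and the decision. With $e_j$ denoting a unit vector, define the loss of the decision as

$$L(x,N+e_j)-L(x,N)\ \text{ if we reject},\qquad L(x,N+e_j)-f_j-L(x-a_j,N)\ \text{ if we accept}.$$

Let $s_0$ be a large constant multiple of $\log\kappa$. By telescoping, $R$ is the expected sum of the losses at times $s>s_0$, plus the expected difference between $L(x(s_0),N(s_0))$ and the revenue after $s_0$. That difference is at most the sum of the fares rejected after $s_0$.

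The loss from a rejection is at most $f_j$. Since $1/\epsilon\le\min\{\kappa,K\}$, Proposition 5 shows that all high-fare rejections together cost at most $C[\log\kappa+\kappa\log K/K]$. The low-fare rejections after $s_0$ cost at most $Cs_0$. We show that every other decision has expected loss at most

$$C\kappa\,e^{-\gamma s}+\frac{C\sqrt{\log K}}{K\sqrt s}.\tag{9}$$

Integrating (9) over $[s_0,\alpha\tau]$ then proves (5).

Taking infima over the dual solutions of $L(x,n)$, define

$$r^+(n)=\inf_\mu\,[f_j-a_j\cdot\mu]^+,\qquad r^-(n)=\min\big\{m,\ \inf_\mu\,[a_j\cdot\mu-f_j]^+\big\}.$$

By (1), a rejection loses at most $r^+(N)$. An acceptance loses at most $[a_j\cdot\mu-f_j]^+$ for every dual solution $\mu$ of $L(x-a_j,N)$. One such solution has $\mu\le\kappa$, so no loss exceeds $m\kappa$.

By (7), the event that $Z_i\ge x_i-1$ for some $i$ contributes only to the first term of (9). This event includes all requests that lack capacity. Outside it, the dual solutions of $L(x-a_j,N)$ lie in $[0,1]^m$, so accepting a high fare loses nothing.

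Now let $j$ be a low-fare product with $x\ge a_j$, and put $b=\sum_ia_{ij}e_{j(i)}$. Outside the same event, the dual solutions of $L(x,N+b)$ also lie in $[0,1]^m$. On this cube, the dual objectives of $L(x,N+b)$ and $L(x-a_j,N)$ differ by a constant. The two problems thus have the same dual solutions, and acceptance loses at most $r^-(N+b)$. The likelihood ratio of $N+b$ with respect to $N$ at $n$ is $\prod_{i:a_{ij}=1}n_{j(i)}/\Lambda_{j(i)}$. Therefore

$$\mathbb E\{r^-(N+b)\}\le2^m\,\mathbb E\{r^-(N)\}+Ce^{-\gamma s}.$$

It now suffices to bound $\mathbb P\{\text{reject}\}\,\mathbb E\{r^+(N)\}+\mathbb P\{\text{accept}\}\,\mathbb E\{r^-(N)\}$ by (9), for each state. We treat two cases together, with the following notation.

| Case | Unsafe decision | $w$ | $B$ | $d$ | $\xi^k$ |
|---|---|---|---|---|---|
| $y_j\ge\Lambda_j/2$ | reject | $r^+$ | $A_j^-$ | $\Lambda_j-y_j$ | $f_j-a_j\cdot\mu^k$ |
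| $y_j<\Lambda_j/2$ | accept | $r^-/m$ | $A_j^+$ | $y_j$ | $a_j\cdot\mu^k-f_j$ |

In both cases, $0\le w\le1$ and $\xi^k\ge w(N^k)-m\kappa\,\mathbf 1(N^k\in B)$. Putting $v=\mathbb E\{w(N)\}$, Lemma 2(b) gives $\mathbb P\{B\}\le Ce^{-\gamma s}$ and $v\le Ce^{-\gamma d^2/s}$. The term for the safe decision is at most $m\,\mathbb P\{B\}$. What remains is to bound $v$ times the probability of the unsafe decision, which requires $\sum_k\xi^k\le0$. We may assume that $v>0$.

If no sample lies in $B$, then the unsafe decision requires $w(N^k)=0$ for all $k$, followed by a tie broken in its favor. This has probability at most $(1-v)^Kd/\Lambda_j$. Its contribution is at most

$$\frac{Cd}{s}\min\Big\{\frac1K,\ Ce^{-\gamma d^2/s}\Big\}\le\frac{C\sqrt{\log K}}{K\sqrt s}.$$

Some sample lies in $B$ with probability at most $K\mathbb P\{B\}$. Furthermore, $\sum_k\xi^k\le0$ implies that $\sum_kw(N^k)\le Kv/2$ or $m\kappa\sum_k\mathbf 1(N^k\in B)\ge Kv/2$. By the inequalities of Chebyshev and Markov, this has probability at most $4/(Kv)+2m\kappa\,\mathbb P\{B\}/v$. The remaining contribution is thus at most

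$$\min\{K\mathbb P\{B\},4/K\}+2m\kappa\,\mathbb P\{B\}\le2\sqrt{\mathbb P\{B\}}+2m\kappa\,\mathbb P\{B\}\le C\kappa\,e^{-\gamma s}.$$

This proves (9). The last statement holds because $\log K/K$ is decreasing for $K\ge3$. □

## 4 Lower Bounds

In this section, we also assume (A4). The first result shows that a policy must either leave seats empty or turn down high fares. We let $W=\mathbb E\{\min_ix_i(0)\}$ be the expected number of empty seats on the leg that departs with the fewest.

**Proposition 7** *Every nonanticipatory policy satisfies*

$$R\ge gW+\frac{\kappa g}{2}\,\mathbb P\{X\ge1\}-C\qquad\text{and}\qquad\mathbb P\{X\ge1\}\ge\gamma e^{-CW}.\tag{10}$$

*Consequently, $R\ge\gamma\log\kappa$.*

**Proof** Except with probability $Ce^{-\gamma\alpha}$, the realized high-fare demand is below the capacity on every leg and the total demand exceeds it on some leg. On this event, a dual solution $\mu$ of the hindsight problem has $\mu\le1$. It also has $\sum_i\mu_i\ge g$, since some product is not fully served.

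Let $M_j$ be the number of rejected requests for product $j$. By (1), the hindsight value exceeds the revenue of the policy by at least

$$\mu\cdot x(0)+\sum_jM_j\,[f_j-a_j\cdot\mu]^+\ge g\min_ix_i(0)+\frac{\kappa g}{2}X.$$

On the exceptional event, the difference is nonnegative. Since $(\alpha+\kappa)e^{-\gamma\alpha}\le C$, the first inequality follows.

Put $s=\min\{W+1,\alpha\tau\}$, so that $s\ge1$ and $W\le Cs$. Then $\mathbb E\{\min_ix_i(s)\}\le W+Cs\le Cs$. With probability at least $1/2$, some leg has $x_i(s)\le2Cs$. Given this, (3) shows that $Z_i(s)>x_i(s)$ with probability at least $e^{-C's}$ for a constant $C'$, and this forces $X\ge1$. The second inequality follows. Minimizing over $W$ gives $R\ge\gamma\log\kappa-C$, and we take $\kappa_0$ large. □

Suppose that a policy makes the same decisions for all large $\kappa$, and that its regret is bounded in $\alpha$ for one such $\kappa$. The first inequality in (10) then bounds $W$. The two inequalities together give $R\ge\gamma\kappa$ for all large $\kappa$, with constants that depend on the policy.

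For stationary arrivals, this applies to the thresholding policy of Bumpensanti and Wang (2020) and to the Bayes selector of Vera and Banerjee (2021) in its version based on the deterministic linear program. These policies see the fares only through optimal primal solutions of (1). The set of such solutions is the same for all large $\kappa$, because the reduced costs of each basis are affine in $\kappa$. We only need the solver's choice to be determined by this set.

The next result needs no assumption of bounded regret.

**Proposition 8** *Both DBP and FD have regret $R\ge\gamma\kappa$.*

**Proof** By (10), it suffices to show that $\mathbb P\{X\ge1\}\ge\gamma$. Let $s_1$ be a large constant. Let $\sigma$ be the first time at which some leg has $x_i\le H_i+1$, or $s_1$ if this comes first. Up to and including $\sigma$, all legs have $x_i>H_i$.

Before $\sigma$, both heuristics accept product $j$ with a probability $u_j\ge(y_j-1)/\Lambda_j$. For DBP, this follows from complementary slackness. For FD, if $y_j\ge1$, then $y-e_j$ is feasible for $L(x-a_j,\Lambda)$, so the price is at most $f_j$.

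Let $D=\sum_jf_j\Lambda_j-L(x,\Lambda)=\sum_jf_j(\Lambda_j-y_j)$, and let $\mu\le1$ be a dual solution of $L(x,\Lambda)$. By (1) and complementary slackness, the drift of $L(x,\Lambda)$ is at most

$$-\sum_j\nu_j\big(u_j\,a_j\cdot\mu+[f_j-a_j\cdot\mu]^+\big)\le-\sum_j\frac{\nu_j}{\Lambda_j}f_jy_j+\frac Cs.$$

By (2), the drift of $D$ is at least $-D\ell'/\ell-C/s$, so the drift of $D/\ell$ is at least $-C/s^2$. Initially $D/\ell\ge\gamma$ by (A4). At $\sigma$ we have $D/\ell\le C$, since all high-fare demand is served in $y$. Taking $s_1$ large, we conclude that $D(\sigma)>0$ with probability at least a positive constant.

On this event, either some leg has $x_i\le H_i(\sigma)+1$, or $\sigma=s_1$ and some leg has $x_i<\sum_ja_{ij}\Lambda_j(s_1)\le Cs_1$. The conditional probability that $Z_i(\sigma)>x_i$ is bounded below in the first case by the central limit theorem and in the second case by (3). □

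By Proposition 6, the optimal policy has regret at most $C\log\kappa$. Hence DBP and FD also fall short of the optimal policy by at least $\gamma\kappa$.

We finally show that RBP needs its samples.

**Proposition 9** *Consider one leg with fares $\kappa$ and $1$, both intensities equal to $1$, $\tau=8$ and $c=9$. For every $K\ge2$, RBP has regret*

$$R\ge\gamma\Big[\log\kappa+\frac{\kappa\log K}{K}\Big].$$

**Proof** By Proposition 7, it suffices to take $K\le\kappa$ and show that $\mathbb P\{X\ge1\}\ge\gamma\log K/K$. Put $Y=x/s-1$ and $v=Kp(s,x)$. Initially $Y=1/8$, and we may take $\delta_0<1/8$ in Lemma 4.

While $\delta_0<Y<1$, RBP accepts every high fare. If no sample has $Z\ge x$, then the price is at most $1$, and a low fare is accepted with probability at least $Y$. The low-fare acceptance probability $u$ therefore satisfies

$$u\ge Y-K\,\mathbb P\{Z\ge x\}\ge Y-C\min\{v,Ke^{-\gamma s}\}.\tag{11}$$

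Between sales, $v$ decays at the relative rate $Y$. Each sale multiplies it by $1+Y$, and sales occur at rate $1+u$.

We choose a large constant $s_2$, then a small constant $\eta$, and then $\alpha_0$ large enough that $v<\eta$ initially. Put $s_1=s_2+\log K$. By Lemma 4, the event that $Y\le\delta_0$ at some $s\ge s_1/2$ has probability at most $1/8$. We call it the exceptional event.

Let $\sigma$ be the first time at which $v\ge\eta$, or $Y\notin(\delta_0,1/3)$, or $s=s_1$. The drift of $Y$ is $(Y-u)/s$. By (11), its integral up to $\sigma$ is at most

$$\frac C{s_1}\int_0^\infty\min\{\eta,Ke^{-\gamma s}\}\,ds\le C\eta\,[2+\log(1/\eta)]\le\frac1{24}.$$

Since $Y(\sigma)\ge\delta_0-1/s_1\ge0$, Markov's inequality gives $\mathbb P\{Y(\sigma)\ge1/3\}\le1/2$. If $\sigma=s_1$ and $0<Y<1/3$, then (3) gives $v\ge\gamma Ke^{-s_1}=\gamma e^{-s_2}\ge\eta$. Thus, with probability at least $3/8$, we have

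$$\delta_0<Y(\sigma)<1/3\qquad\text{and}\qquad\eta\le v(\sigma)\le2\eta.\tag{12}$$

When (12) holds, we follow the process from $\sigma$ until $Y$ leaves $(\delta_0,1)$ or $s_1/2$ time units elapse. Let $T$ be the duration of this phase, with $T=0$ when (12) fails. For $Y$ to reach $1$, the number of high-fare requests must fall $\sigma/6$ below its mean within $\sigma/2$ time units. By Kolmogorov's inequality, this has probability at most $18/s_2\le1/8$. Removing this event and the exceptional event from $\{Y(\sigma)<1/3\}$ leaves probability at least $1/4$. Hence $\mathbb E\{T\}\ge s_1/8$.

Put $\zeta=1+\delta_0/2-\sqrt{1+\delta_0}>0$. During the phase, the drifts of $v^{-1/2}$ and $v^{1/2}$ are, respectively,

$$v^{-1/2}\Big[\frac Y2-(1+u)\big(1-(1+Y)^{-1/2}\big)\Big]\qquad\text{and}\qquad v^{1/2}\Big[-\frac Y2+(1+u)\big(\sqrt{1+Y}-1\big)\Big].$$

The first bracket is always at most $1/2$, and it is at most $-\zeta$ when $u=Y$. By (11), it is at most $-\zeta/2$ when $v<\eta$. Let $T_+$ be the time spent with $v\ge\eta$. Since $v^{-1/2}$ is nonnegative and starts at no more than $\eta^{-1/2}$, we obtain

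$$0\le1-\frac\zeta2\,\mathbb E\{T-T_+\}+\frac12\,\mathbb E\{T_+\}.$$

Therefore $\mathbb E\{T_+\}\ge\gamma\,\mathbb E\{T\}-C$.

The second bracket is at most $u-\zeta$, and $v^{1/2}$ is nonnegative. With integrals taken over the phase, it follows that

$$\mathbb E\Big\{\int u\sqrt v\Big\}\ge\zeta\sqrt\eta\;\mathbb E\{T_+\}-\sqrt{2\eta}\ge\gamma\,\mathbb E\{T\}-C.$$

Using $u\sqrt v\le\beta+uv/\beta$ with $\beta$ small, we get $\mathbb E\{\int uv\}\ge\gamma\log K-C$.

Finally, during the phase, $Q=\mathbb P\{Z>x\}$ has drift $u\,p(s,x)=uv/K$. It starts at no less than $p(\sigma,x+1)\ge\eta/(2K)$. At the end of the phase, it is a lower bound on the conditional probability that $X\ge1$. Therefore

$$K\,\mathbb P\{X\ge1\}\ge\max\{3\eta/16,\ \gamma\log K-C\},$$

and the right side is at least a positive constant times $\log K$. □

In this example, a regret of order $\log\kappa$ requires $K\ge\gamma\kappa$. When $\alpha\le\kappa^2$, the last term of (5) is dominated by the second. Propositions 6 and 9 then determine the order of the regret for every $K\ge2$. We do not claim that the last term of (5) is necessary.

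## 5 Comparison with Published Experiments

Table 1 is computed from Tables 2 and 3 of Topaloglu (2007), using all test problems with the largest demand factor, $1.6$. RBP uses $K=50$ samples there. For each heuristic, we give the regrets $R_2$, $R_4$ and $R_8$ at $\kappa=2,4,8$. The number in parentheses is $(R_8-R_4)/(R_4-R_2)$. It equals $1$ under logarithmic growth and $2$ under linear growth.

| Network, spokes | RBP | DBP | FD |
|---|---|---|---|
| First, 4 | 887, 1532, 2171 (0.99) | 953, 2107, 4408 (1.99) | 910, 1751, 3389 (1.95) |
| First, 8 | 1184, 2075, 3053 (1.10) | 1181, 2521, 5109 (1.93) | 1178, 2070, 3776 (1.91) |
| First, 12 | 1498, 2633, 3876 (1.10) | 1399, 2883, 5818 (1.98) | 1432, 2360, 4177 (1.96) |
| Second, 4 | 422, 730, 1070 (1.10) | 521, 1204, 2585 (2.02) | 487, 1008, 2048 (2.00) |
| Second, 8 | 727, 1228, 1708 (0.96) | 819, 1721, 3475 (1.94) | 762, 1337, 2484 (1.99) |
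| Second, 12 | 983, 1816, 2756 (1.13) | 987, 2070, 4253 (2.02) | 1004, 1764, 3284 (2.00) |

Table 1: Regrets implied by the experiments of Topaloglu (2007).

The ratios agree with Propositions 6 and 8. They are only an illustration, since they rest on three small values of $\kappa$ and the source does not report its intensities in enough detail to check (A1).

Topaloglu (2007) also observes that the seat utilization of RBP tends to fall as $\kappa$ rises. Our results give a reason for this. Under (A1)-(A4), the inequalities in (10) force any policy with regret of order $\log\kappa$ to have $W$ of order $\log\kappa$. The empty seats are the cost of protecting the high fares, and RBP with enough samples leaves the right number of them, up to a constant factor.
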